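# A SHORT PROOF OF REISS'S THEOREM ON QUASIQUANTILES

Claude

*Autonomous unpublished manuscript*

Reiss (1980) showed that, if the density is positive and smooth near the quantile, certain averages of order statistics are more concentrated about the quantile than the sample quantile is. We derive his lower bounds for the covering probabilities, for each of his three degrees of smoothness, from one integration by parts and Stein's equation. No asymptotic expansion of a distribution, Berry–Esseen theorem or moment beyond the second is used. His exact formula for the second degree is recovered when the standardized bias tends to zero and the model satisfies a mild nondegeneracy condition. Under the same bias condition we obtain his bounds for confidence intervals, with a necessary correction for the first degree.

## 1. Introduction

The sample quantile is efficient to first order in nonparametric models, but it can be improved at the next order. Hodges and Lehmann (1967) studied the average of two order statistics near the median. Reiss (1980) let the ranks move apart by $m=m(n)$, with $m\ge n^{1/2+\delta}$ and $m=o(n)$. For densities that are smooth of degree $k=1,2,3$ he bounded the probability that such an estimator falls into a symmetric interval about the quantile. These bounds, his Theorems 4.6, 4.12 and 4.18, are the three cases of his main result. For suitable $m$ they yield deficiencies of order $n^{2k/(2k+1)}$, subject to a restriction on the model when $k=1$.

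The gain is of order $m/n$, so one needs a normal approximation with a smaller error. Reiss starts from his expansion for the joint law of several order statistics (Reiss (1975)). Its correction term has size about $m^{-1/2}$, and a further argument reduces its effect to $O(n^{-1/2+\varepsilon})$. The nonlinearity of the quantile function is then removed by tail estimates.

Falk (1985) and Xiang (1995) proved rates of normal approximation for kernel quantile estimators and used them for the same kind of comparison. The customary approach to such rates compares the statistic with a sum of independent variables and then controls the remainder. Bjerve (1977) does this with exponential variables and Fourier methods. Friedrich (1989) and Chen and Shao (2007) give general theorems of this type.

We work directly with the order statistics. The uniform order statistics $U=(U_1,\dots,U_n)$ satisfy

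$$E\big[((n+1)U_r-r)f(U)\big]=E\sum_{l=1}^n\big(\min(U_r,U_l)-U_rU_l\big)\,\partial_lf(U).$$

The coefficient on the right is the limiting covariance, evaluated at the order statistics themselves. Together with Stein's equation this gives the error $O(n^{-1/2})$ in total variation, whatever the distances between the ranks. The rest of the proof is a calculation of bias and variance, done once for all three values of $k$.

Both ingredients have known sources. The identity is a first-order form, written for partial sums, of the Wright–Fisher characterization of the Dirichlet law; see Gan, Röllin and Ross (2017), Lemma 3.1. The step from such an identity to a normal approximation is due to Stein (1972, 1986). See Cacoullos, Papathanasiou and Utev (1994) for total variation, and Chatterjee (2009) and Nourdin and Peccati (2009) for nonlinear functionals. We know of no earlier application to the present problem. Everything needed from these sources is proved below.

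Section 2 fixes the notation, and Section 3 relates our statements to those of Reiss. Estimators are treated in Section 4 and confidence intervals in Section 5. The four lemmas on which they rest are proved in Section 6, and Section 7 comments on the method.

## 2. Notation and models

Let $Y$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Fix $q\in(0,1)$ and put

$$\Psi=2\Phi-1,\qquad \theta=q(1-q),\qquad K(x,y)=\min(x,y)-xy .$$

Fix $k\in\{1,2,3\}$ and positive constants $A,C,\varepsilon,u,v_0,\dots,v_k$. The family $\mathcal P(q,k,A)$ consists of the laws $P$ with a density $p$ and a $q$-quantile $\xi$ such that

$$p \text{ is Lipschitz with constant } C \text{ on } [\xi-\varepsilon,\xi+\varepsilon],\tag{2.1}$$

$$|p(\xi+y)-p_*(y)|\le Aa_0^{k+1}|y|^k/k!\qquad\text{for }|y|\le\varepsilon. \tag{2.2}$$

Here $p_*(y)=\sum_{i=0}^ka_iy^i/i!$ is some polynomial with $u\le a_0\le v_0$ and $|a_i|\le v_i$. Requiring (2.2) for all $y$ would only make the family smaller. Put $\sigma=\theta^{1/2}/a_0$.

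Let $Z_{1:n}\le\dots\le Z_{n:n}$ be the ordered sample from $P$. Throughout, $m=m(n)$ is a positive integer and $h:=m/n\to0$. The estimator is

$$T=\sum_{j=-2}^2w_jZ_{[nq]+jm:n}.\tag{2.3}$$

For $k=1$ it is the quasiquantile, with $w_{\pm1}=\frac12$ and all other weights zero. For $k=2,3$ it is the adaptive quasiquantile, with

$$w_0=1-\tfrac32\gamma,\qquad w_{\pm1}=\gamma,\qquad w_{\pm2}=-\tfrac14\gamma$$

for a fixed real $\gamma$. Unless stated otherwise, $O$- and $o$-terms are uniform in $P\in\mathcal P(q,k,A)$ and $t\ge0$.

Replacing each observation $X$ by $a_0(X-\xi)$ does not change $n^{1/2}(T-\xi)/\sigma$. It turns $a_i$ into $a_i/a_0^{i+1}$, and it preserves (2.1) and (2.2) with constants $C/u^2$, $u\varepsilon$ and the same $A$. We therefore compute with the *standardized* law, for which $\xi=0$ and $a_0=1$.

For this law, define $H$ and $H_*$ near zero by $\int_0^{H(x)}p=x=\int_0^{H_*(x)}p_*$. Thus $H(x)$ is the $(q+x)$-quantile. Put

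$$g=H',\qquad \rho=(p_*-p)\circ H,\qquad \beta_i=H_*^{(i+1)}(0).$$

In terms of the original coefficients, $\beta_1=-a_1/a_0^2$. The number $\beta_3$ is Reiss's $a_0a_4'$, and $B$ denotes the supremum of $|\beta_3|$ over $\mathcal P(q,3,A)$.

## 3. Discussion of the results

**A.** *Covering probabilities.* Put

$$\delta_n=h+nh^{2k+2}=\frac mn+\frac{m^{2k+2}}{n^{2k+1}}.$$

Reiss's lower bounds have the form

$$P^n\{|T-\xi|\le t\sigma n^{-1/2}\}\ge\Psi\big(t(1+c_k)\big)-o(\delta_n).\tag{3.1}$$

The numbers $c_1,c_2$ in (4.1) are his. In $c_3$ we have $\frac32A$ where he has $\frac53A$, which improves the bound slightly.

Theorem 4.2 has $e^{c_k}\ge1+c_k$ in place of $1+c_k$, and its remainder is $o(\delta_n)$ as soon as $m/n^{1/2}\to\infty$. It therefore contains (3.1) for his whole range of $m$. For $k=2$ he also states that (3.1) becomes an equality on taking the infimum over the family. This is Theorem 4.8, where the conditions needed for equality are made explicit.

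**B.** *Deficiency.* Fix $t>0$. By Lemma 6.2, the sample quantile of $n'$ observations lies within $t\sigma n^{-1/2}$ of $\xi$ with probability $\Psi(t(n'/n)^{1/2})+O(n'^{-1/2})$.

Assume $A<1/(4\theta)$ if $k=1$, and $0<\gamma<\frac45$ otherwise. If $m$ is asymptotic to a sufficiently small multiple of $n^{2k/(2k+1)}$, then $c_k$ is positive and of the order of $\delta_n$. To match $T$, the sample quantile then needs at least $(2+o(1))nc_k$ further observations. This number is of order $n^{2k/(2k+1)}$.

**C.** *Confidence intervals.* If $\delta_n\to0$, Theorem 5.1 gives Reiss's Theorem 5.1 for $k=2,3$. For $k=1$ it has an additional term of order $Ah$, and Remark 5.4 shows that this term cannot in general be omitted.

## 4. Estimators

Define

$$\begin{aligned}
c_1&=h\Big(\frac1{4\theta}-A\Big)-\frac{nh^4}{8\theta}\Big(\frac{|a_1|}{a_0^2}+A\Big)^2,\\
c_2&=\frac1{2\theta}\Big(h\big(\gamma-\tfrac54\gamma^2\big)-nh^6\big(\tfrac56\gamma A\big)^2\Big),\\
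c_3&=\frac1{2\theta}\Big(h\big(\gamma-\tfrac54\gamma^2\big)-nh^8\,\frac{\gamma^2}{16}\big(B+\tfrac32A\big)^2\Big).
\end{aligned}\tag{4.1}$$

**THEOREM 4.2.** *Let $k\in\{1,2,3\}$ and $m=o(n)$. Uniformly in $t\ge0$ and $P\in\mathcal P(q,k,A)$,*

$$P^n\{|T-\xi|\le t\sigma n^{-1/2}\}\ge\Psi(te^{c_k})-O\big(n^{-1/2}+h^2+nh^{2k+3}\big).$$

PROOF. Standardize $P$, and put

$$\begin{gathered}\mu=\sum_jw_jH(jh),\qquad b=(n/\theta)^{1/2}\mu,\\
\nu^2=\frac1\theta\sum_{i,j}w_iw_j\,g(ih)g(jh)\,K(q+ih,q+jh).\end{gathered}\tag{4.3}$$

We estimate $\nu$ and $\mu$ from the expansion of $g$ in Lemma 6.6.

*Variance.* We have $\sum w_j=1$, $\sum jw_j=0$, $g(jh)=1+O(h)$ and

$$K(q+x,q+y)=\theta+(\tfrac12-q)(x+y)-\tfrac12|x-y|-xy .$$

Hence $\nu^2=\big(\sum w_jg(jh)\big)^2-hD/\theta+O(h^2)$, where $D=\sum_{i<j}(j-i)w_iw_j$. Inserting the weights gives $D=\frac12$ for $k=1$ and $D=\gamma-\frac54\gamma^2$ for $k=2,3$. The linear term of $g$ cancels in the sum, so

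$$\log\nu=\sum_jw_j\rho(jh)-\frac{hD}{2\theta}+O(h^2).\tag{4.4}$$

The sum in (4.4) has modulus at most $Ah+O(h^2)$ for $k=1$, and it is $O(h^2)$ for $k=2,3$.

*Bias.* Let $d(x)=g(x)-g(-x)$. Then

$$\mu=\frac12\int_0^hd\quad(k=1),\qquad\quad \mu=\frac\gamma4\Big(3\int_0^hd-\int_h^{2h}d\Big)\quad(k=2,3).\tag{4.5}$$

For $x\ge0$,

$$d(x)=2\beta_1x+\tfrac13\beta_3x^3+\rho(x)-\rho(-x)+O(x^{k+1}),$$

where the cubic term is kept only for $k=3$. Moreover $|\rho(x)-\rho(-x)|\le2Ax^k/k!+O(x^{k+1})$.

In the bracket in (4.5), the linear term of $d$ contributes $0$ and the cubic term contributes $-\beta_3h^4$. The terms in $\rho$ contribute at most $2A(2^{k+1}+2)h^{k+1}/(k+1)!+O(h^{k+2})$ in modulus. The case $k=1$ is immediate. Thus $|\mu|\le M_kh^{k+1}+O(h^{k+2})$, with

$$M_1=\tfrac12(|\beta_1|+A),\qquad M_2=\tfrac56|\gamma|A,\qquad M_3=\tfrac14|\gamma|(B+\tfrac32A).$$

*Conclusion.* Since $\nu=1+O(h)$, the two estimates give

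$$c^*:=-\log\nu-\frac{b^2}{2\nu^2}\ \ge\ c_k-O(h^2+nh^{2k+3}).\tag{4.6}$$

The order statistics are jointly distributed as the $G(U_r)$, where $G$ is the quantile function. So Lemma 6.2 applies with $r_j=[nq]+jm$, $\lambda_j=q+jh$ and $s^2=\theta\nu^2$, and it yields

$$P^n\{|T-\xi|\le t\sigma n^{-1/2}\}=\Pr\{|\nu Y+b|\le t\}+O(n^{-1/2}).\tag{4.7}$$

By Lemma 6.7(ii), the probability on the right is at least $\Psi(te^{c^*})$. Now use (4.6) and Lemma 6.7(i). □

**THEOREM 4.8.** *Let $k=2$, $m/n^{1/2}\to\infty$ and $m^6/n^5\to0$. Suppose that $\mathcal P(q,2,A)$ contains a law $P_0$ with $|a_1|<C$ whose density satisfies $p_0(\xi+y)=p_*(y)$ for $y$ near zero. Then, uniformly in $t\ge0$,*

$$\inf_{P\in\mathcal P(q,2,A)}P^n\{|T-\xi|\le t\sigma n^{-1/2}\}=\Psi\big(t(1+c_2)\big)+o(\delta_n).$$

The condition $m^6/n^5\to0$ and the existence of $P_0$ are not listed in Reiss's statement. The first is implicit in his use of his Lemma 6.12. If $\gamma\ne0$ and $m^6/n^5$ has a finite positive limit, Theorem 4.2 shows that the equality fails. Some condition like the second is needed because the family can be empty. It holds whenever $u\le v_0$ and $u\varepsilon\le\min(q,1-q)$: take a density equal to $u$ on $[\xi-\varepsilon,\xi+\varepsilon]$.

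PROOF. Only the upper bound remains to be shown. Fix a Lipschitz function $\chi:[0,\infty)\to[-1,1]$ that vanishes on $[3,\infty)$ and has $\int x^2\chi(x)\,dx=0$. Remainders may depend on $\chi$. Put

$$R_n(z)=\tfrac12Az|z|\,\chi(|z|/h),\qquad p_n(\xi+y)=p_0(\xi+y)-a_0R_n(a_0y).$$

The perturbation has integral zero on each side of $\xi$, and it respects (2.2). Its Lipschitz constant is $O(h)$, and on its support $p_0$ has slope $a_1+O(h)$. Hence $p_n$ defines a member of the family for large $n$.

For this member, $\rho(x)=R_n(H(x))=R_n(x)+O(h^3)$ on $[-2h,2h]$. By (4.5),

$$\mu=\tfrac14\gamma AJh^3+O(h^4),\qquad J=3\int_0^1x^2\chi(x)\,dx-\int_1^2x^2\chi(x)\,dx .$$

Together with (4.4) this gives

$$c^*=c_2+\frac{\gamma^2A^2}{32\theta}\Big(\frac{100}9-J^2\Big)nh^6+o(\delta_n).$$

Since $b^4=O(\delta_n^2)=o(\delta_n)$, (4.7) and Lemma 6.7(ii) show that the covering probability is $\Psi(te^{c^*})+o(\delta_n)$.

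The step function with values $1,-1,\frac6{19}$ on $(0,1),(1,2),(2,3)$ has $\int x^2\chi=0$ and $J=\frac{10}3$. Smoothing its jumps and adjusting the third value gives admissible $\chi$ with $J$ arbitrarily close to $\frac{10}3$. Finally $c_2=\log(1+c_2)+o(\delta_n)$, and Lemma 6.7(i) completes the proof. □

## 5. Confidence intervals

Let $c=O(\delta_n)$ be a sequence, not depending on $P$, with $c\le c_k$ throughout the family. Reiss's choices have this property. For $\alpha\in(0,1)$ let $t_\alpha=\Phi^{-1}(1-\alpha/2)$, and put

$$\kappa^\pm=T\pm\alpha_n\big(Z_{[nq]+m:n}-Z_{[nq]-m:n}\big),\qquad \alpha_n=\frac{t_\alpha(1-c)(n\theta)^{1/2}}{2m}.$$

**THEOREM 5.1.** *Assume $m/n^{1/2}\to\infty$ and $\delta_n\to0$. Let $\ell=Ah/2$ for $k=1$, and $\ell=0$ for $k=2,3$. Uniformly in $P\in\mathcal P(q,k,A)$ and $t\ge0$,*

$$P^n\{\kappa^-\le\xi\le\kappa^+\}\ge\Psi\big(t_\alpha(1-\ell)\big)-o(\delta_n),\tag{5.2}$$

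$$P^n\big\{[\kappa^-,\kappa^+]\subset[\xi-t\sigma n^{-1/2},\xi+t\sigma n^{-1/2}]\big\}\ge\Psi\big(t(1+c)-t_\alpha(1+\ell)\big)-o(\delta_n).\tag{5.3}$$

PROOF. The endpoints have the form (2.3), with $\pm\alpha_n$ added to $w_1$ and subtracted from $w_{-1}$. Here $\alpha_n\to0$. The function $g(x)g(y)K(q+x,q+y)$ is Lipschitz, so $\nu^2$ in (4.3) changes by $O(\alpha_nh)=O(n^{-1/2})$. The number $b$ changes by $\pm z$, where

$$z=t_\alpha(1-c)\,\frac1{2h}\int_{-h}^hg .$$

Lemma 6.6 gives $|ze^c-t_\alpha|\le t_\alpha\ell+o(\delta_n)$.

By Lemma 6.2, the distribution function of $n^{1/2}(\kappa^\pm-\xi)/\sigma$ is within $O(n^{-1/2})$ of that of $\nu Y+b\pm z$. The complement of each event in the theorem is the union of two one-sided events, one for each endpoint. Up to $O(n^{-1/2})$, the two probabilities are therefore at least $\Pr\{|\nu Y+b|\le x\}$, with $x=z$ and $x=t-z$ respectively.

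By (4.6) and Lemma 6.7, this is at least $\Psi(xe^c)-o(\delta_n)$; for $x<0$ the bound is trivial. It remains to use the estimate for $ze^c$ and the inequality $te^c\ge t(1+c)$. □

**REMARK 5.4.** Reiss states both inequalities with $\ell=0$ also for $k=1$. In that form they can fail. Take $q=\frac12$, $m=[n^{3/5}]$ and his value $c=(1-A)h+o(h)$, so that $\delta_n\sim h$. Let

$$p_n(y)=1-A|y|\,\chi(|y|/h),\qquad |y|\le\tfrac12,$$

where $\chi$ is Lipschitz with compact support, $|\chi|\le1$, $\chi(1)=1$ and $\int_0^\infty x\chi(x)\,dx=0$. For large $n$ these densities belong to the family if $u\le1\le v_0$, $\varepsilon\le\frac12$ and $C$ is large. The number $J_1=\int_0^1x\chi(x)\,dx$ can have either sign.

By symmetry $b=0$, and (4.4) gives $\log\nu=-c+o(h)$. Hence $z/\nu=t_\alpha(1+AJ_1h)+o(h)$. For fixed $t>t_\alpha$, the left sides of (5.2) and (5.3) are then

$$\Psi\big(t_\alpha(1+AJ_1h)\big)+o(h)\qquad\text{and}\qquad\Psi\big(t(1+c)-t_\alpha(1+AJ_1h)\big)+o(h),$$

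provided that the union bounds in the proof lose only $o(h)$.

In (5.2) the two one-sided events are disjoint. In (5.3), outside an event of probability $O(1/n)$, their intersection forces $U_{[nq]+m}-U_{[nq]-m}>2h(1+\zeta)$ for some fixed $\zeta>0$. This difference is distributed as $U_{2m}$, which has mean less than $2h$ and variance $O(h/n)$. The intersection thus has probability $O(1/m)=o(h)$. So with $\ell=0$, (5.2) fails when $J_1<0$ and (5.3) fails when $J_1>0$.

## 6. Auxiliary results

The vector $U=(U_1,\dots,U_n)$ of uniform order statistics is uniformly distributed on the simplex $S=\{0\le x_1\le\dots\le x_n\le1\}$.

**LEMMA 6.1.** *For $f\in C^1(S)$ and $1\le r\le n$,*

$$E\big[((n+1)U_r-r)f(U)\big]=E\sum_{l=1}^nK(U_r,U_l)\,\partial_lf(U).$$

PROOF. Consider the vector field $X$ on $S$ with components $X_l=K(x_r,x_l)$. Thus $X_l=x_l(1-x_r)$ for $l\le r$, and $X_l=x_r(1-x_l)$ for $l\ge r$. It is tangent to every face of $S$, because $X_1=0$ where $x_1=0$, $X_n=0$ where $x_n=1$, and $X_l=X_{l+1}$ where $x_l=x_{l+1}$. Its divergence is

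$$(r-1)(1-x_r)+(1-2x_r)-(n-r)x_r=r-(n+1)x_r .$$

The divergence theorem gives $\int_S\operatorname{div}(fX)=0$, which is the assertion. □

**LEMMA 6.2.** *Let $G:(0,1)\to\mathbb R$ be measurable. Suppose that on $I=[q-\eta,q+\eta]\subset(0,1)$ it has a derivative that is bounded by $L$ and Lipschitz with constant $L$. Let finitely many ranks $r_j\in\{1,\dots,n\}$ and reals $\lambda_j,w_j$ satisfy*

$$|r_j-n\lambda_j|\le1,\qquad|\lambda_j-q|\le\eta/2,\qquad\sum_j|w_j|\le L,$$

$$s^2:=\sum_{i,j}w_iw_jG'(\lambda_i)G'(\lambda_j)K(\lambda_i,\lambda_j)\ge1/L .$$

*Then the total variation distance between the law of*

$$W=\frac{n^{1/2}}s\sum_jw_j\big(G(U_{r_j})-G(\lambda_j)\big)$$

*and the standard normal law is $O(n^{-1/2})$, with a constant depending only on $L$ and $\eta$.*

PROOF. Write $V_j=U_{r_j}$. Lemma 6.1 with $f=1$ and $f=x_r$ gives $EU_r=r/(n+1)$ and $(n+1)\operatorname{Var}U_r=E[U_r(1-U_r)]\le\frac14$. Therefore

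$$E(V_j-\lambda_j)^2\le5/n.\tag{6.3}$$

By Chebyshev's inequality for the smallest and the largest rank, all $V_j$ lie in $I$ with probability $1-O(1/n)$. We may thus replace $G$ outside $I$ by its tangents at the endpoints of $I$. The bounds on $G'$ then hold on $[0,1]$.

Put

$$W_0=\frac1{n^{1/2}s}\sum_iw_iG'(\lambda_i)\big((n+1)V_i-r_i\big),\qquad
\tau=\frac1{s^2}\sum_{i,j}w_iw_jG'(\lambda_i)G'(V_j)K(V_i,V_j).$$

For $f\in C^1(\mathbb R)$, Lemma 6.1 and the chain rule give

$$E[W_0f(W)]=E[\tau f'(W)].\tag{6.4}$$

The quantity $((n+1)V_j-r_j)/n$ differs from $V_j-\lambda_j$ by at most $2/n$. By Taylor's formula,

$$|W-W_0|\le \frac{Ln^{1/2}}s\sum_j|w_j|\big((V_j-\lambda_j)^2+2/n\big).$$

Also, $\tau$ becomes $1$ when each $V_j$ is replaced by $\lambda_j$, and $G'$ and $K$ are bounded and Lipschitz. So (6.3) implies

$$E|W-W_0|+E|\tau-1|=O(n^{-1/2}).\tag{6.5}$$

Let $\psi:\mathbb R\to[0,1]$ be continuous. Stein's equation $f'(x)-xf(x)=\psi(x)-E\psi(Y)$ has the $C^1$ solution

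$$f(x)=\frac1{\varphi(x)}\int_{-\infty}^x\big(\psi(y)-E\psi(Y)\big)\varphi(y)\,dy .$$

The integral over the whole line vanishes, so $|f(x)|\le\int_0^\infty e^{-|x|y-y^2/2}\,dy\le\min(2,1/|x|)$. The equation then gives $|f'|\le2$. By (6.4),

$$E\psi(W)-E\psi(Y)=E\big[(1-\tau)f'(W)\big]+E\big[(W_0-W)f(W)\big],$$

and this is $O(n^{-1/2})$ by (6.5). The supremum over $\psi$ is the total variation distance. □

**LEMMA 6.6.** *There is an $\eta>0$ such that, uniformly over the standardized members of $\mathcal P(q,k,A)$, the function $g$ is bounded and Lipschitz on $[-\eta,\eta]$. On this interval $H(x)=x+O(x^2)$, and*

$$g(x)=1+\sum_{i=1}^k\frac{\beta_i}{i!}x^i+\rho(x)+O(|x|^{k+1}),\qquad|\rho(x)|\le\frac A{k!}|x|^k+O(|x|^{k+1}).$$

PROOF. On a fixed neighbourhood of zero, $p$ and $p_*$ are uniformly Lipschitz and lie between $\frac12$ and $\frac32$. So on a fixed interval $g=1/p(H)$ is bounded and Lipschitz, with $g(0)=1$, and the first $k+2$ derivatives of $H_*$ are uniformly bounded. This gives $H(x)=x+O(x^2)$, and (2.2) gives the bound on $\rho$.

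Next, $\int_{H_*}^Hp_*=\int_0^H(p_*-p)=O(|x|^{k+1})$, so $H-H_*=O(|x|^{k+1})$. It follows that

$$g-H_*'=\frac{p_*(H_*)-p(H)}{p_*(H_*)\,p(H)}=\rho+O(|x|^{k+1}).$$

Taylor's formula for $H_*'$ finishes the proof. □

**LEMMA 6.7.** *For $t\ge0$ and real $x,y,b$:*

(i) $|\Psi(te^x)-\Psi(te^y)|\le|x-y|$;

(ii) $0\le\Pr\{|Y+b|\le t\}-\Psi(te^{-b^2/2})\le C_0b^4$, *where $C_0$ is an absolute constant.*

PROOF. Part (i) holds because $2z\varphi(z)\le1$ for all $z$.

Let $\Lambda(t)$ be the difference in (ii), and put $a=e^{-b^2/2}$. Then

$$\Lambda'(t)=2a\varphi(t)\big(\cosh bt-e^{(1-a^2)t^2/2}\big).$$

The function $t^{-2}\log\cosh bt=\int_0^1t^{-1}|b|\tanh(|b|tx)\,dx$ is nonincreasing in $t>0$, since $\tanh$ is concave on $[0,\infty)$. So $\Lambda'$ can change sign only from positive to negative. As $\Lambda(0)=\Lambda(\infty)=0$, we get $\Lambda\ge0$.

The upper bound is trivial for $|b|>1$. Both $\Phi(t-b)+\Phi(t+b)-1$ and $\Psi(te^{-b^2/2})$ are even in $b$. At $b=0$ both have value $\Psi(t)$ and second derivative $-2t\varphi(t)$. Their fourth derivatives in $b$ are bounded uniformly in $t\ge0$ and $|b|\le1$, because each $z^i\varphi(z)$ is bounded. Taylor's formula gives the claim. □

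## 7. Concluding remarks

The saving comes from (6.4), where $f$ is evaluated at the nonlinear statistic $W$ itself. For a general statistic, a linearization error of mean size $n^{-1/2}$ does not ensure an error of that order in the distribution function; see Chen and Shao (2007), Section 4. This is why tail bounds or concentration inequalities usually enter. Here the linearization error is only multiplied by the bounded function $f(W)$, and second moments suffice.

Lemma 6.2 places no restriction on the number of order statistics or on the gaps between their ranks. It therefore also applies to kernel-type estimators whose weights are supported near $q$, provided that the weights have bounded absolute sum and $s$ stays away from zero.

Reiss's Theorem 4.1, an upper bound for equivariant estimators under the double-exponential law, is logically separate from the results above and is not treated here.
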